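\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amssymb,mathtools,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bA}{\mb A}\newcommand{\bB}{\mb B}\newcommand{\bC}{\mb C}
\newcommand{\bE}{\mb E}\newcommand{\bF}{\mb F}\newcommand{\bG}{\mb G}
\newcommand{\bI}{\mb I}\newcommand{\bJ}{\mb J}\newcommand{\bP}{\mb P}
\newcommand{\bQ}{\mb Q}\newcommand{\bR}{\mb R}\newcommand{\bW}{\mb W}
\newcommand{\bX}{\mb X}\newcommand{\bY}{\mb Y}
\newcommand{\br}{\mb r}\newcommand{\bx}{\mb x}\newcommand{\be}{\mb e}
\newcommand{\hR}{\widehat{\mb R}}\newcommand{\tR}{\widetilde{\mb R}}
\newcommand{\cK}{\mathcal K}\newcommand{\cS}{\mathcal S}\newcommand{\cX}{\mathcal X}
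\newcommand{\cI}{\mathcal I}\newcommand{\cL}{\mathcal L}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\range}{range}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\arsinh}{arsinh}

\title{Asymptotic convergence and divergence of TriCG with deflated restarting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TriCG with deflated restarting (TriCG-DR) was proposed by Du and Fan for symmetric quasi-definite linear systems. Each cycle retains $k$ approximate elliptic singular triplets and takes $d$ new steps. Its residual has no minimization property, and no convergence theory has been available. We analyze the method in exact arithmetic when restarting continues indefinitely. We assume that no breakdown occurs, and that either the nonzero elliptic singular values $\sigma_i$ are distinct or the normalization constants stay bounded away from zero. For $d\ge2$, we prove that the asymptotic convergence factor per cycle is at most $1/\sinh(d\arsinh(\cos(\pi/2d)/\sigma_{k+1}))$. The bound does not involve $\sigma_1,\dots,\sigma_k$, requires no spectral gap, and holds even if the wrong triplets are found. It is the exact worst case when $k\ge2$ is even and $d$ is odd. For every $k$, convergence is guaranteed precisely up to a threshold $\sigma_{k+1}=d/\ln(1+\sqrt2)+O(1)$, and the method diverges on open sets of problems above a value of the same form. The upper bound follows from a theorem for block Lanczos with deflated restarting, valid under analogous assumptions for every block size and every nonreal shift.
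\end{abstract}

\section{Introduction}

This paper concerns the symmetric quasi-definite (SQD) linear system
\begin{equation}\label{eq:problem}
\begin{bmatrix}\mb M&\bA\\ \bA^\top&-\mb N\end{bmatrix}
\begin{bmatrix}\bx\\ \mb y\end{bmatrix}=
\begin{bmatrix}\mb b\\ \mb c\end{bmatrix},
\end{equation}
in which $\mb M$ and $\mb N$ are symmetric positive definite, $\bA\in\mathbb R^{m\times n}$, and $\mb b,\mb c\ne\mb0$; see \cite{OA}. The singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $\mb M^{-1/2}\bA\mb N^{-1/2}$ are called the elliptic singular values of $\bA$.

TriCG \cite{MO} is the Galerkin method for \eqref{eq:problem} based on the generalized Saunders--Simon--Yip (gSSY) process \cite{SSY}. Du and Fan \cite{DF1} observed that many large elliptic singular values slow it down. They proposed TriCG-DR$(p,k)$, which restarts whenever the bases reach $p$ vectors and retains the $k$ largest approximate triplets. Their analysis covers deflation with exact triplets and the error caused by inexact ones. They later obtained convergence bounds for TriCG without restarts \cite{DF2}. Neither paper decides whether the restarted iteration converges, or whether it removes the influence of $\sigma_1,\dots,\sigma_k$.

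Deflated restarting is a standard tool for eigenvalue problems \cite{Sor,WS,ZS}, linear systems \cite{Mor,AMNW}, and matrix functions \cite{EEG}. The convergence of restarted Lanczos eigensolvers is studied in \cite{Sor,Ais}. Restarted Lanczos approximations are known to converge for Stieltjes functions of positive definite matrices, also in block form \cite{FGS,FLS}; there the shifts are real and an energy norm decreases. For complex shifts, the asymptotic factor with restart length one and a single vector is found in \cite{AEEG}. That work relies on the two-cycle behavior discovered by Akaike \cite{Aka} and extended by Forsythe \cite{For}. Colbrook, Stepaniants, and Townsend \cite{CST} recently showed that the restart vectors need not converge along even cycles for restart lengths of four or more, although the restart polynomials do. They credit the latter fact to Zhuk. These two-cycle results concern a single vector without deflation.

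TriCG-DR is a block method with an imaginary shift. Its residual is governed by a product of noncommuting matrices, and the retained triplets can converge to the wrong limits. We show that its asymptotic behavior can nevertheless be determined. We work in exact arithmetic and let restarting continue indefinitely. We assume that no breakdown occurs, and that either the nonzero $\sigma_i$ are distinct or the normalization constants are bounded away from zero. For $d=p-k\ge2$, the residual $\br_j$ after $j$ cycles then satisfies
\begin{equation}\label{eq:main}
\limsup_{j\to\infty}\|\br_j\|^{1/j}\le
\frac1{\sinh\bigl(d\arsinh(\cos(\pi/2d)/\sigma_{k+1})\bigr)} .
\end{equation}
The right-hand side is the exact worst case if $k\ge2$ is even and $d$ is odd. It exceeds one when $\sigma_{k+1}$ is larger than about $1.13\,d$, and the method can indeed diverge in that regime, for every $p$ and $k$.

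The proof has two parts, both valid for any block size. First, a determinant identity extends Forsythe's monotonicity argument to block iterations with deflation. It shows that all limit points are two-cycles. Second, we show that the matrix polynomial of a two-cycle has no eigenvalue in $[0,1]$ away from a real interval. The spectral Schwarz lemma (see \cite{RW}) then bounds the convergence factor, and also bounds the singular values that can escape deflation. The comparison of Green's functions in this step is modeled on the theory of periodic Jacobi matrices \cite[Chapter 5]{Sim}.

Section \ref{sec:block} writes TriCG-DR as a block Lanczos process. Sections \ref{sec:limit} and \ref{sec:two} study limit points and two-cycles. Section \ref{sec:conv} proves the convergence theorems, and Section \ref{sec:sharp} proves sharpness and divergence. Section \ref{sec:end} concludes.

\emph{Notation.} Matrices and vectors are bold. The symbols $\|\cdot\|$, $\|\cdot\|_F$, and $*$ denote the 2-norm, the Frobenius norm, and the conjugate transpose. We write $\pi/2d$ for $\pi/(2d)$, $T_d$ for the Chebyshev polynomial, and $\cK_d(\bR)=\range[\bR\ \ \bC\bR\ \cdots\ \bC^{d-1}\bR]$, where $\bC$ is the symmetric matrix under discussion. Real subspaces are complexified when needed. The distance between subspaces is the norm of the difference of their orthogonal projectors. For an interval $\cI=[\omega-h,\omega+h]$ and $z\notin\cI$, define $\zeta_\cI(z)$ by
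\[
z=\omega+h(\zeta+\zeta^{-1})/2,\qquad|\zeta|<1 .
\]
The Green's function is $g_\cI=-\ln|\zeta_\cI|$, extended by zero on $\cI$. In particular, $g_{[-\sigma,\sigma]}(\ii)=\arsinh(1/\sigma)$.

\section{TriCG-DR as a block Lanczos process}\label{sec:block}

We replace $\bA,\mb b,\mb c$ by $\mb M^{-1/2}\bA\mb N^{-1/2}$, $\mb M^{-1/2}\mb b$, $\mb N^{-1/2}\mb c$, and so assume that $\mb M=\bI$ and $\mb N=\bI$. The residual 2-norm, here and in \eqref{eq:main}, is then the $\diag(\mb M,\mb N)^{-1}$-norm used in \cite{DF1}.

Let $0\le k<p$ and $d=p-k$. Each cycle of TriCG-DR$(p,k)$ ends with orthonormal bases satisfying
\begin{equation}\label{eq:ssy}
\bA\mb V_p=\mb U_p\mb T_p+\beta_{p+1}\mb u_{p+1}\be_p^\top,\qquad
\bA^\top\mb U_p=\mb V_p\mb T_p^\top+\gamma_{p+1}\mb v_{p+1}\be_p^\top .
\end{equation}
Step $i$ of a cycle orthogonalizes $\bA\mb v_i$ against $\mb u_1,\dots,\mb u_i$ and $\bA^\top\mb u_i$ against $\mb v_1,\dots,\mb v_i$. Division by the normalization constants $\beta_{i+1}$ and $\gamma_{i+1}$ gives $\mb u_{i+1}$ and $\mb v_{i+1}$.

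Cycle $0$ takes $p$ steps, starting from the normalized $\mb b$ and $\mb c$. At a restart, the vectors $\mb U_p\widehat{\mb u}_i$ and $\mb V_p\widehat{\mb v}_i$ belonging to the $k$ largest singular triplets of $\mb T_p$ become the first $k$ basis vectors. They are followed by $\mb u_{p+1}$ and $\mb v_{p+1}$, and steps $k+1,\dots,p$ are taken. Each cycle corrects the iterate from $\range(\mb U_p)\times\range(\mb V_p)$ so that the new residual is orthogonal to this space.

\begin{assumption}\label{ass:A}
No normalization constant vanishes in any cycle. In addition, either the nonzero $\sigma_i$ are distinct, or the normalization constants are bounded away from zero.
\end{assumption}

The algorithm in \cite{DF1} stops restarting once the triplets meet a tolerance. We study the restarting stage continued indefinitely, and return to the stopping test in Remark \ref{rem:stop}.

We next describe the general process. Let $\bC$ be real symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_\nu$. Fix a block size $s\ge1$, a cycle length $d\ge1$, and $\ell=\ell_++\ell_-$ with $\ell_\pm\ge0$. Cycle $j\ge1$ starts from $\bY_j\in\mathbb R^{\nu\times\ell}$ and $\bR_j\in\mathbb R^{\nu\times s}$ such that $[\bY_j\ \bR_j]$ has orthonormal columns and
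\begin{equation}\label{eq:state}
\bC\bY_j=\bY_j\mb\Theta_j+\bR_j\mb S_j,\qquad \mb\Theta_j\text{ diagonal and ordered}.
\end{equation}
Its search space is $\cS_j=\range(\bY_j)+\cK_d(\bR_j)$. There is \emph{no breakdown} if $\range(\bY_j)+\cK_{d+1}(\bR_j)$ has dimension $\ell+s(d+1)$. In that case, $\bR_{j+1}$ is an orthonormal basis of the orthogonal complement of $\cS_j$ in this space. The columns of $\bY_{j+1}$ are Ritz vectors from $\cS_j$ for the $\ell_+$ largest and the $\ell_-$ smallest Ritz values. We call these values \emph{retained} and the others \emph{discarded}. Relation \eqref{eq:state} then holds for $j+1$.

Cauchy interlacing shows that the retained values are monotone in $j$. We denote their limits by $\theta_1,\dots,\theta_\ell$. It also shows that all discarded values lie in $[\lambda_{\nu-\ell_-},\lambda_{\ell_++1}]$.

Let $\bW_1=\bR_j,\bW_2,\dots,\bW_{d+1}=\bR_{j+1}$ be the block Lanczos vectors of cycle $j$, and put $\mb\Gamma_{i+1}=\bW_{i+1}^\top\bC\bW_i$. Define
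\[
\bB_j=\bR_{j+1}^\top\bC^d\bR_j=\mb\Gamma_{d+1}\cdots\mb\Gamma_2 .
\]

\begin{assumption}\label{ass:B}
No breakdown occurs. In addition, either every $\theta_i$ is a simple eigenvalue of $\bC$, or $\inf_j|\det\bB_j|>0$.
\end{assumption}

Let $\bQ_j$ be an orthonormal basis of $\cS_j$, and suppose that $z\in\mathbb C$ is not a Ritz value. For a system with matrix $z\bI-\bC$, the Galerkin correction from $\cS_j$ maps a residual $\br\in\range(\bR_j)$ to $\bF_j(z)\br\in\range(\bR_{j+1})$, where
\begin{equation}\label{eq:F}
\bF_j(z)=(\bI-\bQ_j\bQ_j^\top)\bC\bQ_j(z\bI-\bQ_j^\top\bC\bQ_j)^{-1}\bQ_j^\top\bR_j\bR_j^\top .
\end{equation}
This matrix depends only on $z$, $\cS_j$, and $\range(\bR_j)$.

By \eqref{eq:ssy}, TriCG-DR is the special case
\[
\bC=\begin{bmatrix}\mb0&\bA\\ \bA^\top&\mb0\end{bmatrix},\qquad s=2,\qquad\ell_+=\ell_-=k,\qquad
\bR_{j+1}=\begin{bmatrix}\mb u_{p+1}&\mb0\\ \mb0&\mb v_{p+1}\end{bmatrix}.
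\]
The Ritz values are plus and minus the singular values of $\mb T_p$, and $|\det\bB_j|=\prod_{i=k+2}^{p+1}\beta_i\gamma_i$. Let $\mb K$ be the matrix in \eqref{eq:problem} and let $\mb D=\diag(\bI_m,\ii\bI_n)$. Then $\mb{DKD}=-\ii(\ii\bI-\bC)$. The unitary matrix $\mb D$ maps each $\cS_j$ onto itself, so the Galerkin conditions for $\mb K$ and $\ii\bI-\bC$ correspond. Therefore
\begin{equation}\label{eq:shift}
\mb D\br_{j+1}=\bF_j(\ii)\mb D\br_j,\qquad j\ge1 .
\end{equation}

\section{Limit cycles of deflated restarting}\label{sec:limit}

Let $\mb\Pi_j=\bY_j\bY_j^\top$, $\varepsilon_j=\|\mb S_j\|_F$, and $\eta_j=\|\mb\Pi_{j+1}-\mb\Pi_j\|$. We begin with the retained vectors.

\begin{lemma}\label{lem:retained}
If no breakdown occurs, then the $\theta_i$ are eigenvalues of $\bC$ and $\varepsilon_j\to0$ geometrically. Under Assumption \ref{ass:B}, $\eta_j\to0$ geometrically.
\end{lemma}

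\begin{proof}
After a shift we may assume that $\mb0\preceq\bC\preceq L\bI$, where $L=\lambda_1-\lambda_\nu$. Let $\bY$ and $\mb\Theta$ be the parts of $\bY_j$ and $\mb\Theta_j$ belonging to the $\ell_+$ largest values. Put $\bE=\bC\bY-\bY\mb\Theta$ and $\bG=\bE^\top\bE/L^2\preceq\bI$. The columns of $\mb Z=\bY+\bE/L$ lie in $\cS_j$, and
\[
\mb Z^\top\mb Z=\bI+\bG,\qquad \mb Z^\top\bC\mb Z\succeq\mb\Theta+2L\bG .
\]
By Ky Fan's principle, the sum of the $\ell_+$ largest Ritz values from $\cS_j$ exceeds $\tr\mb\Theta$ by at least
\[
\tr\bigl[(\bI+\bG)^{-1}\bG(2L\bI-\mb\Theta)\bigr]\ge\tfrac L2\tr\bG=\|\bE\|_F^2/(2L).
\]
The same argument applies to $-\bC$. Let $\chi_j$ be the sum of the $\ell_+$ upper entries of $\mb\Theta_j$ minus the sum of the $\ell_-$ lower ones. We obtain
\begin{equation}\label{eq:progress}
\chi_{j+1}-\chi_j\ge\varepsilon_j^2/(2L).
\end{equation}
Thus $\varepsilon_j\to0$, and the $\theta_i$ are eigenvalues.

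Let $\delta$ be the distance from $\theta_i$ to the other distinct eigenvalues. Consider a column of $\bY_j$ whose Ritz value $\theta$ is within $\delta/2$ of $\theta_i$. Its component $\mb y_\perp$ orthogonal to the eigenspace of $\theta_i$ satisfies
\begin{equation}\label{eq:quad}
\|\mb y_\perp\|\le2\varepsilon_j/\delta,\qquad
|\theta-\theta_i|=|\mb y_\perp^\top(\bC-\theta_i\bI)\mb y_\perp|\le4L\varepsilon_j^2/\delta^2 .
\end{equation}
Hence $\chi_\infty-\chi_j=O(\varepsilon_j^2)=O(\chi_{j+1}-\chi_j)$. It follows that $\chi_\infty-\chi_j$ decays geometrically, and by \eqref{eq:progress} so does $\varepsilon_j$.

If the $\theta_i$ are simple, \eqref{eq:quad} gives $\eta_j=O(\varepsilon_j+\varepsilon_{j+1})$. Suppose instead that $\inf_j|\det\bB_j|>0$. Since $\|\mb\Gamma_i\|\le\|\bC\|$, the matrices $\mb\Gamma_i^{-1}$ are uniformly bounded. Write a column of $\bY_{j+1}$, with Ritz value $\theta$, as $\mb y=\bY_j\mb a_0+\sum_{i=1}^d\bW_i\mb a_i$. For $1\le i\le d$,
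\begin{equation}\label{eq:back}
\mb\Gamma_{i+1}\mb a_i=\bW_{i+1}^\top(\bC-\theta\bI)\mb y-\sum_{l>i}\bW_{i+1}^\top(\bC-\theta\bI)\bW_l\mb a_l .
\end{equation}
Back substitution gives $\mb a_i=O(\varepsilon_{j+1})$ for $i=d,\dots,1$. Thus $\eta_j=O(\varepsilon_{j+1})$.
\end{proof}

Assumption \ref{ass:A} implies Assumption \ref{ass:B}. Indeed, the tridiagonal matrix $\mb T_p$ of cycle $0$ has rank at least $p-1\ge k$. The limits $\theta_i$ are therefore nonzero, and they are simple eigenvalues of $\bC$ when the nonzero $\sigma_i$ are distinct.

We call a pair $(\bR,\hR)$ of real $\nu\times s$ matrices with orthonormal columns a \emph{two-cycle} if $\cK_{d+1}(\bR)$ and $\cK_{d+1}(\hR)$ have dimension $s(d+1)$ and
\[
\cK_{d+1}(\bR)=\cK_d(\bR)\oplus\range(\hR),\qquad
\cK_{d+1}(\hR)=\cK_d(\hR)\oplus\range(\bR),
\]
where both sums are orthogonal. The next theorem describes all limit points of the process.

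\begin{theorem}\label{thm:limit}
Under Assumption \ref{ass:B}, $\range(\bY_j)$ converges to an invariant subspace $\cX$ on which $\bC$ has the eigenvalues $\theta_1,\dots,\theta_\ell$. Moreover:
\begin{enumerate}
\item[(a)] $|\det\bB_j|$ has a positive limit, and $\delta_j=\|\bR_{j+2}\bR_{j+2}^\top-\bR_j\bR_j^\top\|$ is square summable.
\item[(b)] Every limit point $(\bR,\hR)$ of $(\bR_j,\bR_{j+1})$ is a two-cycle in $\cX^\perp$. Along the corresponding subsequence, $\cS_j\to\cX\oplus\cK_d(\bR)$ and $\cS_{j+1}\to\cX\oplus\cK_d(\hR)$. The Ritz values from $\cK_d(\bR)$ and $\cK_d(\hR)$ lie in $[\lambda_{\nu-\ell_-},\lambda_{\ell_++1}]$.
\item[(c)] The ordered discarded Ritz values converge along the even cycles and along the odd cycles.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion follows from Lemma \ref{lem:retained}.

(a) Choose $\tR_j$ with $s$ orthonormal columns in $\range[\bY_j\ \bR_j]$ that are orthogonal to $\bY_{j+1}$. Since $\|\mb\Pi_j\tR_j\|\le\eta_j$, the ranges of $\tR_j$ and $\bR_j$ are at distance at most $\eta_j$.

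For $l<d$, the columns of $\bC^l\tR_j$ lie in $\cS_j$ and so are orthogonal to $\bR_{j+1}$. By symmetry of $\bC$,
\begin{equation}\label{eq:perp}
\range(\tR_j)\perp\cS_{j+1}.
\end{equation}
The columns of $\bC^d\bR_{j+1}-\bR_{j+2}\bB_{j+1}$ lie in $\cS_{j+1}$, and those of $\bC^d\bY_j$ lie in $\cS_j$. Evaluating $\tR_j^\top\bC^d\bR_{j+1}$ in two ways therefore gives
\begin{equation}\label{eq:identity}
\tR_j^\top\bR_{j+2}\,\bB_{j+1}=\tR_j^\top\bR_j\,\bB_j^\top .
\end{equation}
Put $\tau_j=|\det\bB_j|>0$ and $c_j=|\det\tR_j^\top\bR_{j+2}|\le1$. Then $c_j\tau_{j+1}\ge(1-\eta_j^2)^{s/2}\tau_j$. For all large $j$, it follows that
\[
\ln\tau_{j+1}-\ln\tau_j\ge-\ln c_j-s\eta_j^2 .
\]
Since $\tau_j\le\|\bC\|^{sd}$ and $\sum\eta_j^2<\infty$, the sequence $\ln\tau_j$ converges and the nonnegative numbers $-\ln c_j$ are summable for large $j$. Finally, $\delta_j\le\eta_j+(1-c_j^2)^{1/2}$ and $1-c_j^2\le-2\ln c_j$.

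(b) The matrix $[\bY_j\ \ \bR_j\ \ \bC\bR_j\ \cdots\ \bC^d\bR_j]$ is the product of $[\bY_j\ \bW_1\ \cdots\ \bW_{d+1}]$ and a bounded block triangular matrix. The diagonal blocks of the latter are $\bI,\bI,\mb\Gamma_2,\mb\Gamma_3\mb\Gamma_2,\dots,\bB_j$. By (a), the smallest singular value of the product is bounded away from zero. Hence
\[
\cS_j\to\cX\oplus\cK_d(\bR),\qquad \cS_j\oplus\range(\bR_{j+1})\to\cX\oplus\cK_{d+1}(\bR),
\]
with no loss of dimension. The Krylov spaces are orthogonal to $\cX$ because $\cX$ is invariant. This proves the first relation in the definition of a two-cycle. The second follows from cycle $j+1$, because $\delta_j\to0$. The Ritz values from $\cK_d(\bR)$ and $\cK_d(\hR)$ are limits of discarded values, which gives the inclusion.

(c) By the singular value bound in (b), the distance between $\cS_j$ and $\cS_{j+2}$ is $\Delta_j=O(\delta_j+\eta_j+\eta_{j+1})$. Choose the bases so that
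\[
\bQ_{j+2}=\bQ_j(\bI-\bE^\top\bE)^{1/2}+\bE,\qquad\bQ_j^\top\bE=\mb0,\qquad\|\bE\|=\Delta_j .
\]
Then $\bQ_j^\top\bC\bE=\bQ_j^\top\bC\bR_{j+1}\bR_{j+1}^\top\bQ_{j+2}$. By \eqref{eq:perp} with $j+1$ in place of $j$, we have $\|\bR_{j+1}^\top\bQ_{j+2}\|\le\eta_{j+1}$. Therefore
\[
\bQ_{j+2}^\top\bC\bQ_{j+2}-\bQ_j^\top\bC\bQ_j=O(\Delta_j^2+\eta_{j+1}).
\]
The right-hand side is summable, and Weyl's inequality completes the proof.
\end{proof}

The blocks $\bR_{2j}$ themselves need not converge, even for $s=1$ and $\ell=0$ \cite{CST}. We therefore need estimates that hold for all two-cycles.

\section{Spectral properties of two-cycles}\label{sec:two}

Fix a two-cycle $(\bR,\hR)$. Let $\cL$ be the smallest invariant subspace containing $\range(\bR)$; it also contains $\range(\hR)$. Let $\cI_0=[\omega-h,\omega+h]$ be the convex hull of the spectrum of $\bC$ on $\cL$. Here $h>0$, because $\cK_2(\bR)\neq\cK_1(\bR)$.

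There are unique $s\times s$ matrices $\bP_l$ such that $\hR=\sum_{l=0}^d\bC^l\bR\bP_l$, and $\bP_d$ is nonsingular. Put $\bP(z)=\sum_lz^l\bP_l$. Then
\begin{equation}\label{eq:X}
(z\bI-\bC)\bX(z)=\bR\bP(z)-\hR,\qquad
\bX(z):=\sum_{l=1}^d\sum_{i=0}^{l-1}z^{l-1-i}\bC^i\bR\bP_l .
\end{equation}
The columns of $\bX(z)$ lie in $\cK_d(\bR)$. They are independent, since the coefficient of $\bC^{d-1}\bR$ is $\bP_d$. By \eqref{eq:X}, every zero of $\det\bP$ is a Ritz value from $\cK_d(\bR)$. If $z$ is not a Ritz value, the Galerkin correction from $\cK_d(\bR)$ maps the residual $\bR\mb a$ to $\hR\bP(z)^{-1}\mb a$.

Define $\widehat\bP$ and $\widehat\bX$ by exchanging $\bR$ and $\hR$, and put
\[
\mb\Phi(z)=\bP(z)\widehat\bP(z).
\]
This polynomial has degree $2d$ and a nonsingular leading coefficient. Two consecutive Galerkin corrections map $\bR\mb a$ to $\bR\mb\Phi(z)^{-1}\mb a$. The following lemma is the key to the analysis.

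\begin{lemma}\label{lem:exclude}
If $z\notin\cI_0$, then $\mb\Phi(z)$ has no eigenvalue in $[0,1]$.
\end{lemma}

\begin{proof}
Put $q(\mb y)=\mb y^*(z\bI-\bC)\mb y$. Since $z\notin\cI_0$, the values of $q$ on $\cL\setminus\{\mb0\}$ lie in an open half-plane whose boundary passes through $0$.

Suppose that $\mb\Phi(z)\mb a=w\mb a$ with $\mb a\ne\mb0$ and $0\le w\le1$. Define
\[
\br=\bR\mb a,\qquad\widehat\br=\hR\widehat\bP(z)\mb a,\qquad
\bx=\bX(z)\widehat\bP(z)\mb a,\qquad\widehat\bx=\widehat\bX(z)\mb a\ne\mb0 .
\]
By \eqref{eq:X} and the orthogonality in a two-cycle,
\[
(z\bI-\bC)\bx=w\br-\widehat\br,\qquad(z\bI-\bC)\widehat\bx=\widehat\br-\br,\qquad
\bx\perp\widehat\br,\qquad\widehat\bx\perp\br .
\]
Hence $q(\bx)=w\,\bx^*\br$ and $q(\bx+\widehat\bx)=(w-1)\bx^*\br$, so that
\[
(1-w)\,q(\bx)+w\,q(\bx+\widehat\bx)=0 .
\]
If $w<1$, this forces $\bx=\mb0$. Then $\widehat\bP(z)\mb a=\mb0$, and so $\widehat\br=\mb0$. If $w=1$, it forces $\widehat\bx=-\bx$. In both cases $\widehat\bx\perp\widehat\br$. But then $q(\widehat\bx)=\widehat\bx^*\widehat\br=0$, a contradiction.
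\end{proof}

\begin{theorem}\label{thm:green}
Let $\cI\supseteq\cI_0$ be a compact interval and let $z\in\mathbb C$. Every eigenvalue $w$ of $\mb\Phi(z)$ satisfies
\begin{equation}\label{eq:green}
g_{[0,1]}(w)\ge2d\,g_\cI(z),\qquad |w|\ge\sinh^2\bigl(d\,g_\cI(z)\bigr).
\end{equation}
\end{theorem}

\begin{proof}
There is nothing to prove for $z\in\cI$. Let $\psi=\zeta_{[0,1]}$. For $z\notin\cI$, let $w_1,\dots,w_s$ be the eigenvalues of $\mb\Phi(z)$. By Lemma \ref{lem:exclude}, for each $l\ge1$ the function
\[
f_l(z)=\tr\psi(\mb\Phi(z))^l=\sum_{i=1}^s\psi(w_i)^l
\]
is holomorphic on $\mathbb C\setminus\cI$ and is bounded by $s$. The leading coefficient of $\mb\Phi$ is nonsingular, so $f_l(z)=O(|z|^{-2dl})$ at infinity. The Schwarz lemma in the variable $\zeta_\cI$ gives $|f_l(z)|\le s|\zeta_\cI(z)|^{2dl}$.

Consequently, the series
\[
\sum_{l\ge1}f_l(z)t^l=\sum_{i=1}^s\frac{\psi(w_i)t}{1-\psi(w_i)t}
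\]
converges for $|t|<|\zeta_\cI(z)|^{-2d}$. The poles on the right cannot cancel, so $|\psi(w_i)|\le|\zeta_\cI(z)|^{2d}$. This is the first inequality. The second follows from $w=(1+\psi)^2/(4\psi)$, which gives $|w|\ge\sinh^2(g_{[0,1]}(w)/2)$.
\end{proof}

Near the real axis, the same inequality shows that the Ritz values of a two-cycle nearly reach both ends of $\cI_0$.

\begin{lemma}\label{lem:edge}
Let $d\ge2$, and suppose that the Ritz values from $\cK_d(\bR)$ and $\cK_d(\hR)$ lie in $[\mu_-,\mu_+]$. Then $\cI_0$ lies in the interval obtained by enlarging $[\mu_-,\mu_+]$ about its midpoint by the factor $1/\cos(\pi/2d)$.
\end{lemma}

\begin{proof}
The polynomial $\det(\mb\Phi(z)-w\bI)$ has degree $2sd$ in $z$, with a leading coefficient independent of $w$. For $w\in[0,1]$, all its roots lie in $\cI_0$ by Lemma \ref{lem:exclude}. The largest root $z(w)$ is continuous on $[0,1]$. Outside a finite set it is a simple root of the square-free part of the polynomial, and so extends holomorphically to nearby complex $w$.

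The number $z(0)$ is a Ritz value. We also have $z(1)=\omega+h$. To see this, take an eigenvector $\mb y\in\cL$ for $\lambda=\omega+h$. Then $\mb y^\top\bR\ne\mb0$ and
\[
\mb y^\top\bR=\mb y^\top\hR\,\widehat\bP(\lambda)=\mb y^\top\bR\,\mb\Phi(\lambda).
\]

Write $z(w)=\omega+h\cos\vartheta(w)$ with $0\le\vartheta\le\pi$. The root $z(w)$ is an endpoint of $\cI_0$ for at most $2s$ values of $w$. Thus, for all but finitely many $w\in(0,1)$, as $t\downarrow0$,
\[
g_{\cI_0}(z(w+\ii t))=t|\vartheta'(w)|+O(t^2),\qquad
g_{[0,1]}(w+\ii t)=\frac t{\sqrt{w(1-w)}}+O(t^2).
\]
Theorem \ref{thm:green} gives $|\vartheta'(w)|\le1/(2d\sqrt{w(1-w)})$. Integrating over $[0,1]$ and using $\vartheta(1)=0$, we obtain $\vartheta(0)\le\pi/2d$.

With $c=\cos(\pi/2d)$, this proves $\omega+ch\le\mu_+$. The smallest root similarly gives $\omega-ch\ge\mu_-$. Hence
\[
\omega+h=\frac{(1+c)(\omega+ch)-(1-c)(\omega-ch)}{2c}\le\frac{\mu_++\mu_-}2+\frac{\mu_+-\mu_-}{2c}.
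\]
The left endpoint is treated in the same way.
\end{proof}

\section{Convergence of TriCG-DR}\label{sec:conv}

We first state the result for the general process.

\begin{theorem}\label{thm:general}
Let Assumption \ref{ass:B} hold, and let $\cI$ be either of the following intervals:
\begin{enumerate}
\item[(i)] the convex hull of the spectrum of $\bC$ on $\cX^\perp$;
\item[(ii)] for $d\ge2$, the interval $[\lambda_{\nu-\ell_-},\lambda_{\ell_++1}]$ enlarged about its midpoint by the factor $1/\cos(\pi/2d)$.
\end{enumerate}
Let $\Omega\subset\mathbb C$ be compact and disjoint from $\cI\cup\{\theta_1,\dots,\theta_\ell\}$, and put $g=\min_\Omega g_\cI$. Then there is a $j_0$ such that $\bF_j$ is defined on $\Omega$ for all $j\ge j_0$, and
\[
\limsup_{j\to\infty}\ \max_{z\in\Omega}\|\bF_j(z)\cdots\bF_{j_0}(z)\|^{1/j}\le\frac1{\sinh(dg)} .
\]
If $\Omega\subset\mathbb R$, then $\sinh$ can be replaced by $\cosh$.
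\end{theorem}

\begin{proof}
By Theorem \ref{thm:limit}(b) and Lemma \ref{lem:edge}, $\cI_0\subseteq\cI$ for every limiting two-cycle. All limit points of Ritz values therefore lie in $\cI\cup\{\theta_1,\dots,\theta_\ell\}$. This gives $j_0$ and a uniform bound on $\bF_j(z)$ for $j\ge j_0$ and $z\in\Omega$.

Put $\bG_j=\bF_{j+1}\bF_j$ and $\rho=1/\sinh(dg)$. Suppose that $(\bR_j,\bR_{j+1},z_j)\to(\bR,\hR,z)$ along a subsequence, with $z_j\in\Omega$. In the limit, the projected matrix is block diagonal and the residual is orthogonal to $\cX$. By \eqref{eq:F} and Theorem \ref{thm:limit}(a,b), for each fixed $i\ge0$,
\begin{equation}\label{eq:Glimit}
\bG_{j+2i}(z_j)\to\bG:=\bR\,\mb\Phi(z)^{-1}\bR^\top .
\end{equation}
By Theorem \ref{thm:green}, the spectral radius of $\bG$ is at most $\rho^2$.

Fix $\rho_1>\rho$. The limits $\bG$ form a bounded set, so their Schur forms give a single $l$ with $\|\bG^l\|<\rho_1^{2l}$ for all of them. By \eqref{eq:Glimit} and compactness,
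\[
\max_{z\in\Omega}\|\bG_{j+2l-2}(z)\cdots\bG_{j+2}(z)\bG_j(z)\|\le\rho_1^{2l}
\]
for all large $j$. We group the factors $\bF_j$ in blocks of length $2l$ and let $\rho_1\downarrow\rho$. This proves the first claim.

For real $z\notin\cI$, the matrix $z\bI-\bC$ is definite on $\cL$. Each Galerkin correction in a two-cycle then minimizes the residual in the norm defined by $\pm(z\bI-\bC)^{-1}$ on $\cL$. Comparison with the Chebyshev polynomial of $\cI$ shows that it reduces this norm by a factor of at most $1/\cosh(dg)$. The argument above then applies with this value of $\rho$.
\end{proof}

We can now prove the main result. In TriCG-DR, the $k$ retained singular values converge to singular values of $\bA$ by Theorem \ref{thm:limit}. Let $\sigma_\star$ be the largest singular value that remains after these $k$ limits are removed, counting multiplicities. If the $k$ largest triplets are found, then $\sigma_\star=\sigma_{k+1}$.

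\begin{theorem}\label{thm:main}
Let $d=p-k$. Under Assumption \ref{ass:A}, the residuals of TriCG-DR$(p,k)$ satisfy
\[
\limsup_{j\to\infty}\|\br_j\|^{1/j}\le\frac1{\sinh\bigl(d\arsinh(1/\widehat\sigma)\bigr)},\qquad
\widehat\sigma=\min\Bigl\{\sigma_\star,\ \frac{\sigma_{k+1}}{\cos(\pi/2d)}\Bigr\},
\]
where $\widehat\sigma=\sigma_\star$ if $d=1$. In particular, \eqref{eq:main} holds for $d\ge2$.
\end{theorem}

\begin{proof}
The two intervals in Theorem \ref{thm:general} are symmetric about zero, with right endpoints $\sigma_\star$ and $\sigma_{k+1}/\cos(\pi/2d)$. Take $\Omega=\{\ii\}$ and use \eqref{eq:shift}.
\end{proof}

For comparison, suppose that the $k$ largest triplets are deflated exactly and TriCG is never restarted. The bound of \cite[Theorem 5.1]{DF2} then gives the error factor $e^{-dt}$ per $d$ steps, where $t=\arsinh(1/\sigma_{k+1})$. When $\widehat\sigma=\sigma_{k+1}$, Theorem \ref{thm:main} gives $2e^{-dt}/(1-e^{-2dt})$. For long cycles, each restart thus costs at most a factor of about two relative to that bound.

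The next corollary identifies singular values that cannot be missed.

\begin{corollary}\label{cor:found}
Let Assumption \ref{ass:A} hold and let $d\ge2$. Let $\{\sigma,\mb u,\mb v\}$ be a singular triplet of $\bA$ with $\sigma>\sigma_{k+1}/\cos(\pi/2d)$ and $(\mb u^\top\mb b,\mb v^\top\mb c)\ne(0,0)$. Then $\sigma$ is the limit of a retained singular value.
\end{corollary}

\begin{proof}
Suppose not, and let $\mb y=[\mb u^\top\ \mb v^\top]^\top$. Apply Theorem \ref{thm:general} with interval (ii) and $\Omega=\{\sigma\}$. The products $\bF_j(\sigma)\cdots\bF_{j_0}(\sigma)$ tend to zero. A Galerkin correction changes the residual by an element of $\range(\sigma\bI-\bC)$, so it preserves the inner product with $\mb y$. Hence $\mb y\perp\bR_j$ for all large $j$. By \eqref{eq:state}, also $\mb y\perp\bY_j$ for all large $j$.

Whenever $\mb y\perp[\bY_j\ \bR_j]$, consider a Ritz pair $(\mu,\bx)$ discarded in cycle $j-1$. We have $(\sigma-\mu)\mb y^\top\bx=\mb y^\top(\bC-\mu\bI)\bx=0$ and $\mu\le\sigma_{k+1}<\sigma$. Thus $\mb y\perp\cS_{j-1}$. By induction, $\mb y$ is orthogonal to the search space of cycle $0$, a contradiction.
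\end{proof}

\begin{remark}
Theorem \ref{thm:general} also applies to matrix functions. Let $f$ be holomorphic on and inside a contour $\Omega$ that encloses $\cI\cup[\lambda_\nu,\lambda_1]$ without meeting it. Let $\bx_j(z)$ and $\br_j(z)$ be the Galerkin iterates and residuals for $(z\bI-\bC)\bx=\br$, where $\br$ lies in the range of the starting block. The Lanczos approximation of $f(\bC)\br$ with deflated restarting is $\frac1{2\pi\ii}\oint f(z)\bx_j(z)\,dz$; see \cite{EEG}. Its error is $\frac1{2\pi\ii}\oint f(z)(z\bI-\bC)^{-1}\br_j(z)\,dz$. Under Assumption \ref{ass:B}, its asymptotic factor is therefore at most $1/\sinh(d\min_\Omega g_\cI)$, for every block size.
\end{remark}

\section{Sharpness and divergence}\label{sec:sharp}

Our examples are perturbations of explicit two-cycles. We need the following persistence property.

\begin{lemma}\label{lem:persist}
Let $\bC_0$ be symmetric of order $\ell+s(d+1)$. Suppose that its $\ell_+$ largest and $\ell_-$ smallest eigenvalues are simple, with invariant subspace $\cX_0$. Let $(\bR,\hR)$ be a two-cycle of $\bC_0$ in $\cX_0^\perp$. If $(\bC,\range\bY_1,\range\bR_1)$ is sufficiently close to $(\bC_0,\cX_0,\range\bR)$, then no breakdown occurs. As it approaches this point, uniformly in $j$,
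\[
\range\bY_j\to\cX_0,\qquad\range\bR_{2j-1}\to\range\bR,\qquad\range\bR_{2j}\to\range\hR .
\]
\end{lemma}

\begin{proof}
Let $\chi_\star$ be defined like $\chi_j$, using the extreme eigenvalues of $\bC$. The retained values start near these eigenvalues and move monotonically toward them. Hence \eqref{eq:quad} holds from $j=1$ on, with these eigenvalues in place of the $\theta_i$ and with uniform constants.

The proof of \eqref{eq:progress} also gives $\varepsilon_j^2\le2L(\chi_\star-\chi_j)$. Up to a first breakdown, we therefore have $\varepsilon_j\le cq^j(\chi_\star-\chi_1)^{1/2}$, with uniform constants $c$ and $q<1$. Thus $\sum_j\eta_j$, taken over these cycles, is arbitrarily small.

By the choice of the order, $\cS_{j+1}^\perp=\range(\bR_{j+2})$. Relation \eqref{eq:perp} shows that this space equals $\range(\tR_j)$, so $\delta_j\le\eta_j$. Also, $\range\bR_2$ is close to $\range\hR$ by continuity. All states thus remain near one of the two unperturbed states. Absence of breakdown is an open condition, so induction shows that a first breakdown cannot occur.
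\end{proof}

Let $\bJ_d$ be the symmetric tridiagonal matrix of order $d+1$ with zero diagonal and off-diagonal entries $1/\sqrt2,\frac12,\dots,\frac12,1/\sqrt2$. For $d=1$, the single off-diagonal entry is $1$. Its eigenvalues are $\cos(l\pi/d)$ for $0\le l\le d$. The Chebyshev recurrence gives
\[
T_d(\bJ_d)\be_1=\be_{d+1},\qquad T_d(\bJ_d)\be_{d+1}=\be_1 .
\]
Thus $(\be_{d+1},\be_1)$ is a two-cycle with $\bP=\widehat\bP=T_d$.

For unreduced symmetric tridiagonal matrices $\mb L$ of order $k$ and $\bJ$ of order $d+1$, we write
\[
[\mb L,\bJ]_\epsilon=\begin{bmatrix}\mb L&\epsilon\,\be_k\be_1^\top\\ \epsilon\,\be_1\be_k^\top&\bJ\end{bmatrix},
\]
which means $\bJ$ if $k=0$. Finally, put $\varphi=0$ for odd $d$ and $\varphi=\pi/2d$ for even $d$, and define
\[
\sigma(t)=\frac{1+\sin\varphi\cosh t}{\cos\varphi\sinh t},\qquad t>0 .
\]

\begin{theorem}\label{thm:sharp}
Let $0\le k<p$, $d=p-k$, $\mb M=\bI$, and $\mb N=\bI$.
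\begin{enumerate}
\item[(a)] For all $t,\delta>0$, there is a nonempty open set of data $(\bA,\mb b,\mb c)$, with $\bA$ square of order $p+1$, on which Assumption \ref{ass:A} holds, the $k$ largest triplets are found, $|\sigma_{k+1}-\sigma(t)|<\delta$, and
\[
\Bigl|\frac{\|\br_{j+1}\|}{\|\br_j\|}-\frac1{\sinh(dt)}\Bigr|<\delta\qquad\text{for all }j\ge1 .
\]
\item[(b)] Let $k\ge2$ be even, let $d$ be odd, and let $\sigma>0$. Over all systems that satisfy Assumption \ref{ass:A} and have $\sigma_{k+1}=\sigma$, the supremum of $\limsup_j\|\br_j\|^{1/j}$ equals the right-hand side of \eqref{eq:main}. For $d=1$, the supremum is infinite.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $h=1/(\cos\varphi\sinh t)$, $\omega=h\sin\varphi\cosh t$, and $\bJ=\omega\bI+h\bJ_d$. Then $\|\bJ\|=\sigma(t)$. Moreover, $(\ii-\omega)/h=\cos(\pi/2+\varphi-\ii t)$ and $\cos(d(\pi/2+\varphi))=0$. Therefore
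\begin{equation}\label{eq:cheb}
|T_d((\pm\ii-\omega)/h)|=\sinh(dt).
\end{equation}
Choose $\mb L$ with distinct eigenvalues larger than $\sigma(t)$, and let $\bA=[\mb L,\bJ]_\epsilon$ and $\mb b=\mb c=\be_1$. Cycle $0$ produces the coordinate vectors, up to signs. As $\epsilon\to0$, the retained space tends to the invariant subspace belonging to $\mb L$.

Apply Lemma \ref{lem:persist} with $s=2$, $\bR=\diag(\be_{p+1},\be_{p+1})$, and $\hR=\diag(\be_{k+1},\be_{k+1})$. On $\cX_0^\perp$, the matrix $\bC_0$ is orthogonally similar to $\diag(\bJ,-\bJ)$. In the corresponding bases,
\[
\bP(z)=\widehat\bP(z)=\diag\bigl(T_d((z-\omega)/h),\,T_d((-z-\omega)/h)\bigr).
\]
By \eqref{eq:cheb}, each unperturbed cycle multiplies every residual norm by exactly $1/\sinh(dt)$. By Lemma \ref{lem:persist} and \eqref{eq:F}, the factor for small $\epsilon$ is within $\delta$ of this value, uniformly in $j$.

The residual $\br_1$ is nonzero. Otherwise, cycle $0$ would give a linear dependence among the columns of the block Krylov matrix of depth $p+1$, which is a breakdown. The normalization constants stay bounded away from zero by Lemma \ref{lem:persist}. For fixed small $\epsilon>0$, the outcome of cycle $0$ depends continuously on $(\bA,\mb b,\mb c)$. The conclusions therefore hold in a neighborhood of these data.

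(b) Theorem \ref{thm:main} gives the upper bound. For the lower bound, choose $h>\sigma$ with $h\cos(\pi/2d)<\sigma$. Choose unreduced symmetric tridiagonal matrices $\mb L^{(1)}$ and $\mb L^{(2)}$ of order $k$ with zero diagonal as follows. Their $k$ positive eigenvalues are distinct. One eigenvalue of $\mb L^{(2)}$ equals $\sigma$, and the other $k-1$ positive eigenvalues exceed $h$. Such matrices are the Jacobi matrices of symmetric discrete measures. Put
\[
\bC^{(1)}=[\mb L^{(1)},h\bJ_d]_\epsilon,\qquad\bC^{(2)}=[\mb L^{(2)},\tfrac\sigma2\bJ_d]_\epsilon .
\]

Let $\bA$ be tridiagonal of order $p+1$ with zero diagonal, and let $\mb b=\mb c=\be_1$. The graph of $\bC$ then consists of the two paths $\mb u_1,\mb v_2,\mb u_3,\dots$ and $\mb v_1,\mb u_2,\mb v_3,\dots$. We choose the entries of $\bA$ so that $\bC$ acts as $\bC^{(1)}$ on the first path and as $\bC^{(2)}$ on the second. At $\epsilon=0$, the singular values above $\sigma$ are $h$ and the $k-1$ values just mentioned. Hence $\sigma_{k+1}\to\sigma$ as $\epsilon\to0$.

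Run the process on each path separately with $s=1$ and $\ell_+=\ell_-=k/2$, after an initial cycle of $p$ steps. Lemma \ref{lem:persist} applies to both runs. Uniformly over all cycles, including cycle $0$, the retained values have modulus at least $\sigma-o(1)$. The discarded values are near the zeros of $T_d(z/h)$ and $T_d(2z/\sigma)$, so their moduli are at most $h\cos(\pi/2d)+o(1)$.

For small $\epsilon$, the two runs together thus retain exactly the $k$ largest and $k$ smallest Ritz values. Their direct sum is the TriCG-DR run, and its normalization constants are bounded away from zero. As in (a), the residual component on the first path is nonzero. Every cycle multiplies its norm by
\[
\frac1{|T_d(\ii/h)|}+o(1)=\frac1{\sinh(d\arsinh(1/h))}+o(1).
\]
Rescaling $\bA$ by a factor $1+o(1)$ gives $\sigma_{k+1}=\sigma$ without changing the bases. Now let $\epsilon\to0$, and then let $h\uparrow\sigma/\cos(\pi/2d)$, or $h\to\infty$ if $d=1$.
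\end{proof}

In example (b), every singular triplet has $(\mb u^\top\mb b,\mb v^\top\mb c)\ne(0,0)$, because both paths are unreduced. Yet the singular value near $h$ is never found. The cosine factor in \eqref{eq:main} and in Corollary \ref{cor:found} therefore reflects a real failure to find the largest triplets.

Let $\overline\sigma(p,k)$ be the supremum of all $\sigma\ge0$ such that $\br_j\to0$ for every system that satisfies Assumption \ref{ass:A} and has $\sigma_{k+1}<\sigma$.

\begin{corollary}\label{cor:threshold}
Let $t_0=\ln(1+\sqrt2)/d$. Then
\[
\frac{\cos(\pi/2d)}{\sinh t_0}\le\overline\sigma(p,k)\le\sigma(t_0),\qquad
\overline\sigma(p,k)=\frac{d}{\ln(1+\sqrt2)}+O(1),
\]
uniformly in $k$. The lower bound is an equality if $k\ge2$ is even and $d$ is odd. For every $\sigma>\sigma(t_0)$, there are open sets of data, with $\sigma_{k+1}$ arbitrarily close to $\sigma$, on which $\|\br_j\|$ grows geometrically.
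\end{corollary}

\begin{proof}
We have $\sinh(dt_0)=1$. The function $\sigma(t)$ is continuous and decreasing, and it tends to infinity as $t\downarrow0$. The claims follow from Theorems \ref{thm:main} and \ref{thm:sharp}, together with the expansions of both bounds for large $d$.
\end{proof}

\begin{remark}\label{rem:stop}
The restarting stage in \cite{DF1} ends when $\beta_{p+1}|\be_p^\top\widehat{\mb v}_i|$ and $\gamma_{p+1}|\be_p^\top\widehat{\mb u}_i|$ are at most $\varepsilon_{\rm svd}$ for $i=1,\dots,k$. The sum of the squares of these $2k$ numbers is $\varepsilon_j^2$. By Lemma \ref{lem:retained}, for a fixed problem without breakdown the test is met after $O(\log(1/\varepsilon_{\rm svd}))$ cycles.

This test does not keep the residual small. For $k\ge1$, we have $\varepsilon_1>0$, since a block Krylov space without breakdown contains no eigenvector. By \eqref{eq:back}, $\varepsilon_{j+1}=0$ would imply $\varepsilon_j=0$, so all $\varepsilon_j$ are positive. In the divergent examples, if the number of cycles is not capped, the residual norm passed to the non-restarting stage therefore tends to infinity as $\varepsilon_{\rm svd}\to0$.
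\end{remark}

\section{Concluding remarks and future work}\label{sec:end}

Under Assumption \ref{ass:A} and for $d\ge2$, deflated restarting removes $\sigma_1,\dots,\sigma_k$ from the worst-case asymptotic factor of TriCG, whether or not it finds the corresponding triplets. Guaranteed convergence, however, requires a cycle length of about $0.88\,\sigma_{k+1}$. For example, $d=80$ gives $90.7<\overline\sigma<92.6$. Beyond the threshold, the non-restarting stage of \cite{DF1} is needed for a convergence guarantee.

The results are asymptotic and assume exact arithmetic. They do not bound the length of the initial transient. The exact worst case in terms of $\sigma_{k+1}$ is determined here only for even $k\ge2$ and odd $d$. We have also not decided whether the $k$ largest triplets are found for almost every right-hand side when the gap condition of Corollary \ref{cor:found} fails. These questions, and the corresponding theory for a deflated restarted version of TriMR \cite{MO}, remain open.

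\begin{thebibliography}{99}\small
\bibitem{AMNW} A.~M. Abdel-Rehim, R.~B. Morgan, D.~A. Nicely, and W.~Wilcox. Deflated and restarted symmetric Lanczos methods for eigenvalues and linear equations with multiple right-hand sides. \emph{SIAM J. Sci. Comput.}, 32:129--149, 2010.
\bibitem{AEEG} M.~Afanasjew, M.~Eiermann, O.~G. Ernst, and S.~G\"uttel. A generalization of the steepest descent method for matrix functions. \emph{Electron. Trans. Numer. Anal.}, 28:206--222, 2008.
\bibitem{Ais} K.~Aishima. Global convergence of the restarted Lanczos and Jacobi--Davidson methods for symmetric eigenvalue problems. \emph{Numer. Math.}, 131:405--423, 2015.
\bibitem{Aka} H.~Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. \emph{Ann. Inst. Statist. Math.}, 11:1--16, 1959.
\bibitem{CST} M.~J. Colbrook, G.~Stepaniants, and A.~Townsend. A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics. arXiv:2609.04659, 2026.
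\bibitem{DF1} K.~Du and J.-J. Fan. TriCG with deflated restarting for symmetric quasi-definite linear systems. arXiv:2601.07455, 2026.
\bibitem{DF2} K.~Du and J.-J. Fan. Convergence analysis of TriCG and TriMR for symmetric quasi-definite linear systems. arXiv:2611.04189, 2026.
\bibitem{EEG} M.~Eiermann, O.~G. Ernst, and S.~G\"uttel. Deflated restarting for matrix functions. \emph{SIAM J. Matrix Anal. Appl.}, 32:621--641, 2011.
\bibitem{For} G.~E. Forsythe. On the asymptotic directions of the $s$-dimensional optimum gradient method. \emph{Numer. Math.}, 11:57--76, 1968.
\bibitem{FGS} A.~Frommer, S.~G\"uttel, and M.~Schweitzer. Convergence of restarted Krylov subspace methods for Stieltjes functions of matrices. \emph{SIAM J. Matrix Anal. Appl.}, 35:1602--1624, 2014.
\bibitem{FLS} A.~Frommer, K.~Lund, and D.~B. Szyld. Block Krylov subspace methods for functions of matrices. \emph{Electron. Trans. Numer. Anal.}, 47:100--126, 2017.
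\bibitem{MO} A.~Montoison and D.~Orban. TriCG and TriMR: two iterative methods for symmetric quasi-definite systems. \emph{SIAM J. Sci. Comput.}, 43:A2502--A2525, 2021.
\bibitem{Mor} R.~B. Morgan. GMRES with deflated restarting. \emph{SIAM J. Sci. Comput.}, 24:20--37, 2002.
\bibitem{OA} D.~Orban and M.~Arioli. \emph{Iterative Solution of Symmetric Quasi-Definite Linear Systems}. SIAM, 2017.
\bibitem{RW} T.~J. Ransford and M.~C. White. Holomorphic self-maps of the spectral unit ball. \emph{Bull. London Math. Soc.}, 23:256--262, 1991.
\bibitem{SSY} M.~A. Saunders, H.~D. Simon, and E.~L. Yip. Two conjugate-gradient-type methods for unsymmetric linear equations. \emph{SIAM J. Numer. Anal.}, 25:927--940, 1988.
\bibitem{Sim} B.~Simon. \emph{Szeg\H{o}'s Theorem and Its Descendants}. Princeton University Press, 2011.
\bibitem{Sor} D.~C. Sorensen. Implicit application of polynomial filters in a $k$-step Arnoldi method. \emph{SIAM J. Matrix Anal. Appl.}, 13:357--385, 1992.
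\bibitem{WS} K.~Wu and H.~Simon. Thick-restart Lanczos method for large symmetric eigenvalue problems. \emph{SIAM J. Matrix Anal. Appl.}, 22:602--616, 2000.
\bibitem{ZS} Y.~Zhou and Y.~Saad. Block Krylov--Schur method for large symmetric eigenvalue problems. \emph{Numer. Algorithms}, 47:341--359, 2008.
\end{thebibliography}

\end{document}
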